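# How much smoothness does a quantitative Sard theorem for min-type functions need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the minimum of a $C^k$ family of functions on $\mathbb R^n$, indexed by a compact manifold of dimension $\ell\ge1$. Barbet, Dambrine, Daniilidis and Rifford proved that the Clarke critical values of $f$ form a null set if $k\ge n+\ell(n+1)$. We show that two quantitative forms of their theorem leave little room for improvement.

First, for $0\le i\le n-1$, the $i$-th Betti number of the sublevel sets of $f$ in a cube is an integrable function of the level if $k>n+\ell(i+1)$. For $n\ge3$ and $(n,i)\ne(3,1)$, we construct counterexamples whenever $k\le n+\ell(i+1)-6$.

Second, the critical values taken on a cube have upper Minkowski dimension at most $n(\ell+1)/k$, and the numerator is optimal as $k\to\infty$.

An application to semi-infinite programming is given.

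**Key words.** Sard theorem, min-type function, Clarke critical value, Betti number, Minkowski dimension, semi-infinite optimization.

**AMS Subject Classification.** *Primary* 49J52; *Secondary* 58K05, 55N31, 90C34.

## 1 Introduction

According to the Morse–Sard theorem, a $C^k$ function on $\mathbb R^n$ has a null set of critical values when $k\ge n$. For $k>n$, much more is true on a cube. The critical values have Minkowski dimension at most $n/k$ [11], and the Betti numbers of the sublevel sets have a finite average over the levels [12, 5]. Estimates of the second kind go back to Kronrod and Vitushkin.

Here we study these two statements for the locally Lipschitz functions

$$f(z)=\min_{q\in\mathcal N}\phi(z,q),\qquad \phi\in C^k(\mathbb R^n\times\mathcal N).\tag{1.1}$$

Throughout, $k\ge1$ is an integer and $\mathcal N$ is any nonempty compact smooth manifold without boundary, of dimension $\ell\ge1$.

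Barbet, Dambrine, Daniilidis and Rifford [1, Theorem 1], improving on work of Rifford [9], showed that the Clarke critical values of $f$ are null if $k\ge n+\ell(n+1)$. They lift the critical points to the manifolds $\mathbb R^n\times\mathcal N^{i+1}$, $0\le i\le n$, whose dimensions are

$$d_i=n+\ell(i+1).$$

The lift forgets that the parameters are minimizers and remembers only that they are stationary. One might therefore expect the numbers $d_i$ to be far too large. Our first result shows that, for $i\le n-1$ and apart from the low-dimensional cases excluded below, each of them is within an absolute constant of a true threshold.

Put $Q=[0,1]^n$, write $b_i$ for the $i$-th Betti number, and set

$$V_i(f)=\int_{\min_Qf}^{\max_Qf}b_i\big(\{z\in Q:f(z)<t\}\big)\,dt .$$

**Theorem 1 (Average topology of sublevel sets).** *Let $0\le i\le n-1$.*

(I) *If $k>d_i$, then $V_i(f)<\infty$ for every function (1.1).*

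(II) *Assume $n\ge3$ and $(n,i)\ne(3,1)$. Let $h$ be the largest multiple of $i+1$ not exceeding $n$, so that $h\ge3$. If*

$$k\le d_i-\frac{2h}{h-2},$$

*and in particular if $k\le d_i-6$, then $V_i(f)=\infty$ for some function (1.1). If $\ell(i+1)\le n-2$, the same holds for every $k\le d_i-1$.*

For example, when $n\ge6$, the least $k$ that makes every $V_i(f)$ finite lies between $n(\ell+1)-2$ and $n(\ell+1)+1$, whatever the value of $\ell$.

Our second result concerns the critical values themselves. The covering argument of [1] bounds their upper Minkowski dimension $\overline{\dim}$ by $(n+\ell(n+1))/k$. Exactly $\ell$ can be removed from this numerator.

**Theorem 2 (Dimension of the critical values).**

(I) *Every function (1.1) satisfies*

$$\overline{\dim}\,f(Q\cap\operatorname{Crit}f)\le\frac{n(\ell+1)}k .$$

(II) *If $k\ge3\ell$, some function (1.1) satisfies*

$$\overline{\dim}\,f(Q\cap\operatorname{Crit}f)\ge\frac{n(\ell+1-6\ell/k)}{k+(n-1)(\ell+1)} .$$

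*Hence, for all $n$ and $\ell$, the least $A$ for which the bound $A/k$ holds for every $k$ is $n(\ell+1)$.*

These lower bounds concern the quantitative conclusions. We do not determine the least $k$ for which the critical values are merely null.

The examples in both theorems come from the following construction in one variable. For $k\ge2$, define

$$\delta_0=0,\qquad \delta_m=\frac{2m(1+\delta_{m-1})}{k+2\delta_{m-1}},\qquad \beta_m=\frac{m+1-\delta_m}{k}.\tag{1.2}$$

**Theorem 3 (Preparatory construction).** *Let $k\ge2$ and $m\ge0$. Then $1/k\le\beta_m\le1/2$, and there is a constant $C=C(k,m)$ with the following property. For every $\varepsilon\in(0,1]$ there are an integer $N$, with $C^{-1}\varepsilon^{-\beta_m}\le N\le C\varepsilon^{-\beta_m}$, and a smooth function $\Phi:\mathbb R\times\mathbb R^m\to[0,\infty)$ of $C^k$ norm at most $C$, such that:*

(a) *the infimum $g(x)=\inf_{q\in\mathbb R^m}\Phi(x,q)$ is always attained in $[0,1]^m$;*

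(b) *$g$ is $1/N$-periodic, $g(0)=0$, and $g(x)\ge C^{-1}\varepsilon\operatorname{dist}(Nx,\mathbb Z)^2$.*

A function of $m+1$ variables with bounded $C^k$ norm can have about $\varepsilon^{-(m+1)/k}$ wells of depth $\varepsilon$ in a unit cube. When $\delta_m$ is small, Theorem 3 makes nearly that many survive minimization over $m$ of the variables.

The obvious construction assigns a translate of one periodic function to each small cube of parameters. It gives only the exponent $(m+1)/(k+2m)$, which would leave a gap of about $2\ell$ in Theorem 1 for $i=n-1$. Instead, we use one parameter as a magnified copy of the variable $x$, and repeat the construction in that copy with the remaining parameters at a finer scale.

This iteration is the main new ingredient. The upper bounds combine known methods:

- Yomdin's polynomial approximation [11, 12, 13], which he also applied to maxima of smooth families;
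- the counting of persistence bars through Mayer–Vietoris sequences, as in [5], and the stability of total persistence [6];
- the fact that the $i$-th homology of a union or a projection is controlled by at most $(i+1)$-fold intersections or fibre products [2, 8].

To pass from one variable to several, we use the familiar grid of slabs from the theory of lower envelopes [10].

Section 2 contains the notation and five lemmas. The theorems are proved in Section 3, and Section 4 treats semi-infinite programs.

## 2 Preliminaries

### 2.1 Notation

Homology is singular, with real coefficients. We write $\|\cdot\|_k$ for the supremum of all partial derivatives of order at most $k$, and $|x|_{\mathbb Z}$ for $\operatorname{dist}(x,\mathbb Z)$. Positive constants $c,C$ may change from line to line, but they never depend on the scale under consideration. The same applies to the constants implicit in $\asymp$.

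If $M(\varepsilon)$ is the least number of intervals of length $\varepsilon$ covering a bounded set $E\subset\mathbb R$, then

$$\overline{\dim}\,E=\limsup_{\varepsilon\to0}\frac{\log M(\varepsilon)}{\log(1/\varepsilon)}.$$

For $f$ as in (1.1), the vectors $D_z\phi(z,q)$ with $\phi(z,q)=f(z)$ are the *active gradients* at $z$. Their convex hull is the Clarke subdifferential $\partial f(z)$, see [1, Section 3.2]. The set $\operatorname{Crit}f=\{z:0\in\partial f(z)\}$ contains every local extremum of $f$.

The integrand of $V_i(f)$ is measurable. Indeed, it is the supremum over rational $s<t$ of the rank of $H_i(\{f<s\})\to H_i(\{f<t\})$, and each of these ranks is monotone in $t>s$.

### 2.2 Preliminary results

**(Semialgebraic sets.)** We use two standard facts.

**Fact A** ([11], [13, Chapter 4]). Consider a subset of a unit cube defined by polynomial inequalities. Its number of connected components is bounded in terms of the dimension and of the number and degrees of the polynomials. The same is true of the length of a path needed to join two points within a component.

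**Fact B** (Hardt's theorem, [4, Theorem 9.3.2]). The target of a continuous semialgebraic map has a finite semialgebraic partition over each member of which the map is a trivial fibration.

Call $u:Q\to\mathbb R\cup\{+\infty\}$ *tame* if its epigraph is closed and semialgebraic. The spaces $H_i(\{u\le t\})$ are then finite dimensional. By [7], they are described by a multiset of intervals, called *bars*: for $s\le t$, the rank of $H_i(\{u\le s\})\to H_i(\{u\le t\})$ is the number of bars containing $[s,t]$. Let $\operatorname{bar}_i(u)$ be the number of bars, with $\operatorname{bar}_{-1}=0$.

**Lemma 4 (Counting bars).** (i) *The number $\operatorname{bar}_i(u)$ is finite. It is uniformly bounded for tame functions whose epigraphs belong to one semialgebraic family.*

(ii) *For tame functions $u_1,\dots,u_M$,*

$$\operatorname{bar}_i\big(\min_\mu u_\mu\big)\le\sum_{1\le|J|\le i+1}\operatorname{bar}_{i+1-|J|}\big(\max_{\mu\in J}u_\mu\big),$$

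*where $J$ ranges over subsets of $\{1,\dots,M\}$.*

*Proof.* (i) Let $E=\{(z,s):u(z)\le s\}$. Apply Fact B to the whole family, projecting onto the parameters and $s$. The sets $\{u\le t\}$ then have finitely many topological types. Moreover, after a bounded number of levels are removed, $s:E\to\mathbb R$ is trivial over each remaining interval.

If $t<t'$ lie in one such interval, $E\cap\{s\le t'\}$ deformation retracts onto $E\cap\{s\le t\}$. The projection $E\cap\{s\le t\}\to\{u\le t\}$ is always a homotopy equivalence, with section $z\mapsto(z,t)$. So the inclusion $\{u\le t\}\subset\{u\le t'\}$ is a homotopy equivalence. Every bar therefore contains a removed level or an entire remaining interval, and (i) follows.

(ii) For tame $u,v$, the Mayer–Vietoris sequence

$$H_i(\{u\le t\})\oplus H_i(\{v\le t\})\to H_i(\{\min(u,v)\le t\})\to H_{i-1}(\{\max(u,v)\le t\})$$

is exact and natural in $t$. Take the direct sum over a finite set of levels meeting all the bars. Let an indeterminate $X$ act by passing to the next level, and by zero at the last level.

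We obtain an exact sequence of three $\mathbb R[X]$-modules, whose minimal numbers of generators are their numbers of bars. Over a principal ideal domain, passing to a submodule or a quotient does not increase this number. Hence

$$\operatorname{bar}_i(\min(u,v))\le\operatorname{bar}_i(u)+\operatorname{bar}_i(v)+\operatorname{bar}_{i-1}(\max(u,v)).$$

Since $\max(\min_{\mu<M}u_\mu,u_M)=\min_{\mu<M}\max(u_\mu,u_M)$, induction on $M$ gives (ii). □

**Lemma 5 (Approximation).** *For $f$ as in (1.1), there are tame functions $f_j$, $j\ge0$, such that*

$$f<f_j\le f+\eta_j\ \text{ on }Q,\qquad \eta_j=C2^{-jk},\qquad \operatorname{bar}_i(f_j)\le C2^{jd_i}\quad(0\le i\le n-1).$$

*Proof.* Cover $\mathcal N$ by finitely many closed unit cubes, each contained in a chart. Subdivide these cubes and $Q$ into closed cubes of side $2^{-j}$.

Let $\mu=(T,T')$ be a pair of small cubes, with $T\subset Q$ and $T'$ in a chart. Let $P_\mu$ be the Taylor polynomial of $\phi$ of degree $k-1$ at the centre of $T\times T'$. Put $u_\mu(z)=\min_{q\in T'}P_\mu(z,q)$ on $T$, and $u_\mu=+\infty$ elsewhere. Then $|\min_\mu u_\mu-f|\le C2^{-jk}$. Adding a suitable constant to $\min_\mu u_\mu$ gives $f_j$.

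The function $\max_{\mu\in J}u_\mu$ is identically $+\infty$ unless the corresponding cubes $T$ have a common point. This happens for at most $C2^{j(n+\ell p)}$ sets $J$ of size $p$. For each $p\le n$, the epigraphs of these maxima lie in one semialgebraic family, independent of $j$. Lemma 4 now gives the bound. □

By rescaling, the lemma holds on any cube.

**(Building families.)** Let $\Theta_1,\dots,\Theta_S$ be smooth nonnegative functions on $\mathbb R^a\times\mathbb R^m$. We say that they *represent* a function $G$ on $\mathbb R^a$ if $\Theta_\mu(x,y)\ge G(x)$ for all $\mu,x,y$, and if for each $x$ equality holds for some $\mu$ and some $y\in[0,1]^m$.

**Lemma 6 (Packing).** *Let $m,R\ge1$ be integers. Suppose that $G$ is represented by $S\le R^m$ functions with $\|\Theta_\mu\|_k\le A$. Then $x\mapsto R^{-k}G(Rx)$ is represented by a single function $\Phi$ with $\|\Phi\|_k\le C(k,m)A$. Moreover, $\Phi(x,q)=AR^{-k}$ for $q$ outside a compact subset of $(0,1)^m$.*

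*Proof.* Cut $[0,1]^m$ into $R^m$ equal cubes. Let $y_\mu(q)$ be the composition of a dilation by $5R$ and a translation that maps the $\mu$-th cube onto $[-2,3]^m$. Fix a smooth $\chi:\mathbb R^m\to[0,1]$, equal to $1$ on $[0,1]^m$ and supported in $[-1,2]^m$. Set

$$\Phi(x,q)=R^{-k}\Big(A+\sum_\mu\chi(y_\mu(q))\big(\Theta_\mu(Rx,y_\mu(q))-A\big)\Big).$$

The summands have disjoint supports, and each differentiation costs a factor $O(R)$. This gives the norm bound.

On the $\mu$-th cube, $R^k\Phi$ lies between $\Theta_\mu(Rx,y_\mu)$ and $A$, and it equals the former when $y_\mu\in[0,1]^m$. Outside these cubes it equals $A$, which is at least $G(Rx)$. □

When $m=\ell$, we can place $\Phi$ in a chart of $\mathcal N$ and extend it by the constant $AR^{-k}$. This does not change its minimum.

**Lemma 7 (Gluing scales).** *Let $(\phi_\nu)_{\nu\ge1}$ be smooth functions on $\mathbb R^n\times\mathcal N$ with uniformly bounded $C^k$ norms, and let $F_\nu=\min_q\phi_\nu(\cdot,q)$. Then there are cubes $K_\nu\subset Q$ of side $c\nu^{-2}$ and a function (1.1) such that $f=\nu^{-2k-2}F_\nu$ on $K_\nu$.*

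*Proof.* Choose the cubes so that their concentric doubles are disjoint. Take smooth functions $\chi_\nu\ge0$, supported in these doubles, with $\chi_\nu=1$ on $K_\nu$ and $\|\chi_\nu\|_k\le C\nu^{2k}$. The series

$$\phi(z,q)=\sum_\nu\nu^{-2k-2}\chi_\nu(z)\phi_\nu(z,q)$$

converges in $C^k$, and its minimum has the required form. □

**Lemma 8 (Size of the defect).** *Let $k\ge3$, $m\ge1$ and $x>0$ satisfy $2(m-1)(1+1/x)\le k+2x$. Then*

$$\delta_m<\frac{2m(1+x)}{k+2x}.$$

*Proof.* The function $u\mapsto(1+u)/(k+2u)$ is strictly increasing on $[0,\infty)$. Thus $\delta_{j-1}<x$ implies $\delta_j<2j(1+x)/(k+2x)$. For $j\le m-1$, this last quantity is at most $x$. Since $\delta_0=0$, the result follows by induction. □

## 3 Proofs of the results

### 3.1 Proof of the preparatory construction (Theorem 3)

We argue by induction on $m$. For $m=0$, take $N=\lceil\varepsilon^{-1/k}\rceil$ and $\Phi(x)=\varepsilon\sin^2(\pi Nx)$.

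Let $m\ge1$ and put

$$\theta=\frac{2m}{k+2\delta_{m-1}} .$$

Since $m-\delta_{m-1}=k\beta_{m-1}\le k/2$, we have $0<\theta\le1$. Definition (1.2) gives

$$\frac{m(1-\theta)}k+\theta\beta_{m-1}=\frac\theta2,\qquad \frac{1-\theta}k+\frac\theta2=\beta_m .\tag{3.1}$$

In particular, $1/k\le\beta_m\le1/2$.

Apply the induction hypothesis with $\varepsilon^\theta$ in place of $\varepsilon$, and call the resulting objects $\Phi_*,g_*,N_*$. Set

$$R=\lceil\varepsilon^{-(1-\theta)/k}\rceil,\qquad S=R^m,\qquad N=RSN_* .$$

By (3.1),

$$SN_*\asymp\varepsilon^{-\theta/2},\qquad N\asymp\varepsilon^{-\beta_m}.\tag{3.2}$$

Consider the function

$$G(x)=\min_{v\in\mathbb R}\Big[\sin^2\pi\Big(x-\frac vS\Big)+g_*(v)\Big].\tag{3.3}$$

The minimum exists, because $g_*$ is continuous and $1$-periodic, so that the bracket is $S$-periodic in $v$.

*Step 1. A representation of $G$.* For $\mu=0,\dots,S-1$ and $y=(u,w)\in\mathbb R\times\mathbb R^{m-1}$, put

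$$\Theta_\mu(x,y)=\sin^2\pi\Big(x-\frac{\mu+u}S\Big)+\Phi_*(u,w).$$

The variable $u$ of the previous stage has now become a parameter. The $C^k$ norms of these functions are bounded independently of $\mu$ and $\varepsilon$.

Since $\Phi_*(u,w)\ge g_*(u)=g_*(\mu+u)$, we have $\Theta_\mu\ge G$. Conversely, choose a minimizer $v\in[0,S)$ in (3.3) and write $v=\mu+u$ with $u\in[0,1)$. Then choose $w\in[0,1]^{m-1}$ with $\Phi_*(u,w)=g_*(u)$. This gives $\Theta_\mu(x,y)=G(x)$.

So the $\Theta_\mu$ represent $G$. Lemma 6 provides a function $\Phi$ of bounded $C^k$ norm that satisfies (a), with

$$g(x)=R^{-k}G(Rx).$$

*Step 2. Period.* Replacing $(x,v)$ by $(x+1/(SN_*),\,v+1/N_*)$ leaves the bracket in (3.3) unchanged. Thus $G$ is $1/(SN_*)$-periodic, and $g$ is $1/N$-periodic. Taking $v=0$ shows that $g(0)=0$.

*Step 3. Depth.* For every real $s$,

$$\sin^2\pi s\ge|s|_{\mathbb Z}^2\ge(SN_*)^{-2}|SN_*s|_{\mathbb Z}^2 .$$

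By (3.2) and the induction hypothesis, the bracket in (3.3) is therefore at least

$$c\,\varepsilon^\theta\big(|SN_*x-N_*v|_{\mathbb Z}^2+|N_*v|_{\mathbb Z}^2\big)\ge\frac c2\,\varepsilon^\theta|SN_*x|_{\mathbb Z}^2 .$$

Since $R^{-k}\asymp\varepsilon^{1-\theta}$, it follows that $g(x)\ge C^{-1}\varepsilon|Nx|_{\mathbb Z}^2$. This proves (b). □

### 3.2 Proof of Theorem 1

**Part (I).** Take $f_j$ from Lemma 5 and put

$$v_j=\int_{-\infty}^{\max_Qf}b_i(\{f_j\le t\})\,dt<\infty .$$

Since $|f_j-f_{j+1}|\le\eta_j$, we have

$$\{f_{j+1}\le t-\eta_j\}\subset\{f_j\le t\}\subset\{f_{j+1}\le t+\eta_j\}.$$

Hence $b_i(\{f_j\le t\})$ is at least the number of bars of $f_{j+1}$ containing $[t-\eta_j,t+\eta_j]$. Integrating in $t$ gives

$$v_{j+1}\le v_j+2\eta_j\operatorname{bar}_i(f_{j+1})\le v_j+C2^{-j(k-d_i)}.$$

The sequence $(v_j)$ is therefore bounded when $k>d_i$.

The set $\{f_j\le t\}$ lies in $Q\cap\{f<t\}$, and for large $j$ it contains any given compact subset of the latter. Singular cycles have compact support, so

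$$b_i(Q\cap\{f<t\})\le\liminf_j b_i(\{f_j\le t\}).$$

Fatou's lemma now gives $V_i(f)<\infty$.

**Part (II).** Partition $\{1,\dots,n\}$ into nonempty blocks $I_0,\dots,I_i$. Choose integers $\ell_s\ge0$ with $\sum_{s\in I_p}\ell_s=\ell$ for every block. For $k\ge2$, put

$$\sigma=\sum_{s=1}^n\beta_{\ell_s}=\frac1k\Big(d_i-\sum_{s=1}^n\delta_{\ell_s}\Big).\tag{3.4}$$

We first construct a function with $V_i(f)=\infty$ under the assumption $\sigma>1$. We then show that this assumption can be met.

*Step 1. The function.* Given $\nu\ge1$, apply Theorem 3 with $\varepsilon=2^{-\nu}$ and $m=\ell_s$, obtaining $\Phi_s,g_s,N_s$. Define

$$F_\nu(z)=\min_{0\le p\le i}\ \sum_{s\in I_p}g_s(z_s).$$

This function is represented by the $i+1$ functions

$$\Theta_p(z,y)=\sum_{s\in I_p}\Phi_s(z_s,y^s),\qquad y=(y^s)_{s\in I_p}\in\prod_{s\in I_p}\mathbb R^{\ell_s}=\mathbb R^\ell .$$

Apply Lemma 6, with $R=i+1$, to the functions $R^k\Theta_p(z/R,y)$. It expresses $F_\nu$ as the minimum over $\mathcal N$ of a family whose $C^k$ norm is bounded independently of $\nu$. Let $f$ and $K_\nu$ be given by Lemma 7.

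*Step 2. Its homology.* Fix a large $\nu$. Let $B\subset K_\nu$ be the largest box whose $s$-th side has its endpoints in $(\mathbb Z+\frac12)/N_s$ for every $s$. Write $B=\prod_pB_p$ with $B_p\subset\mathbb R^{I_p}$, and define

$$\begin{aligned}Z_p&=\{x\in B_p:\ N_sx_s\in\mathbb Z\text{ for all }s\in I_p\},\\ W_p&=\{x\in B_p:\ N_sx_s\in\mathbb Z+\tfrac12\text{ for some }s\in I_p\}.\end{aligned}$$

Let $Z$ be the set of points of $B$ whose $p$-th block lies in $Z_p$ for at least one $p$. Let $W=\prod_pW_p$. By Theorem 3(b), $f=0$ on $Z$, while

$$f\ge t_\nu:=c\,\nu^{-2k-2}2^{-\nu}\quad\text{on }W.$$

Consequently,

$$Z\subset Q\cap\{f<t\}\subset\mathbb R^n\setminus W\qquad(0<t\le t_\nu).\tag{3.5}$$

The points of the finite set $Z_p$ lie in distinct components of $\mathbb R^{I_p}\setminus W_p$. The map

$$H_1(B_p,Z_p)\to H_1(\mathbb R^{I_p},\mathbb R^{I_p}\setminus W_p)$$

is therefore injective, and its source has dimension $|Z_p|-1$.

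The products over $p$ of these pairs are $(B,Z)$ and $(\mathbb R^n,\mathbb R^n\setminus W)$. The relative Künneth formula holds for CW pairs and for open pairs, and it is natural. So the map

$$H_{i+1}(B,Z)\to H_{i+1}(\mathbb R^n,\mathbb R^n\setminus W)$$

has rank at least $\prod_p(|Z_p|-1)$. As $B$ and $\mathbb R^n$ are contractible, this map is identified with $\widetilde H_i(Z)\to\widetilde H_i(\mathbb R^n\setminus W)$.

Each $N_s\asymp2^{\nu\beta_{\ell_s}}$ grows exponentially, whereas $K_\nu$ has side $c\nu^{-2}$. For large $\nu$, (3.5) therefore yields

$$b_i(Q\cap\{f<t\})\ge\prod_p(|Z_p|-1)\ge c\,\nu^{-2n}2^{\nu\sigma}\qquad(0<t\le t_\nu).$$

Thus $V_i(f)\ge c\,\nu^{-2n-2k-2}2^{\nu(\sigma-1)}$ for all large $\nu$. If $\sigma>1$, then $V_i(f)=\infty$.

*Step 3. Choice of the blocks.* An example of class $C^k$ also serves for every smaller order of smoothness. If $k=2$, every $\beta_m$ equals $1/2$, so $\sigma=n/2>1$ for any choice of blocks. For the first assertion of (II), we may therefore assume

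$$k=\Big\lfloor d_i-\frac{2h}{h-2}\Big\rfloor\ge3 .$$

Put $L=\ell(i+1)$ and $a=h/(i+1)$. Choose blocks with at least $a$ elements each, and integers $\ell_s\le\lceil\ell/a\rceil$. Then $\sum_s\ell_s=L$ and $h(\ell_s-1)<L$.

Let $x=2/(h-2)$, so that

$$2(1+1/x)=h,\qquad 2(1+x)=\frac{2h}{h-2}.$$

Our choice of $k$ gives $k+2x>d_i-3=L+n-3\ge L$. Lemma 8 therefore applies to every nonzero $\ell_s$, and

$$\sum_s\delta_{\ell_s}<\frac{2L(1+x)}{k+2x}\le2(1+x)\le d_i-k .$$

By (3.4), $\sigma>1$.

Finally, suppose that $L\le n-2$ and $k=d_i-1$, so that $k\ge2L+1$. Choose blocks with at least $\ell$ elements each, and take every $\ell_s$ in $\{0,1\}$. Since $\delta_1=2/k$, we get $\sum_s\delta_{\ell_s}=2L/k<1$. Again $\sigma>1$. □

### 3.3 Proof of Theorem 2

**Part (I).** Replace $\phi$ by $\chi\phi-(1-\chi)|z|^2$, where $\chi:\mathbb R^n\to[0,1]$ is a compactly supported smooth function equal to $1$ near $Q$. This leaves $f$ unchanged near $Q$ and makes it tend to $-\infty$ at infinity. Fix a cube $Q'$ whose interior contains $\{f\ge\min_Qf-1\}$. Take $f_j$ and $\eta_j$ from Lemma 5, applied on $Q'$.

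Let $\Sigma$ be the set of values $f(z)$ at those $z\in Q'$ where $0$ is a convex combination of at most $n$ active gradients. At any other critical point in $Q'$, the origin is interior to $\partial f(z)$, since otherwise Carathéodory's theorem could be applied in a supporting hyperplane. At such a point

$$f(z+u)\le f(z)-c|u|+o(|u|)$$

for some $c>0$, so the point is a strict local maximum.

*Step 1. Covering $\Sigma$.* This step is the argument of [1], with $n$ parameters instead of $n+1$. For $x=(z,q^1,\dots,q^n)$, write $\phi^p(x)=\phi(z,q^p)$. Each element of $\Sigma$ is the common value of $\phi^1,\dots,\phi^n$ at a point where $\sum_p\lambda_pD\phi^p=0$ for some probability vector $\lambda$.

Cover $Q'\times\mathcal N^n$ by $C2^{jd_{n-1}}$ coordinate cubes of side $2^{-j}$, and rescale one of them to the unit cube. In the rescaled coordinates, the Taylor polynomials $P^p$ of degree $k-1$ approximate the $\phi^p$ within $C\eta_j$ in $C^1$ norm. All the relevant pairs $(\lambda,x)$ therefore lie in the set

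$$A=\Big\{(\lambda,x):\ |P^p(x)-P^1(x)|\le C\eta_j\ \text{for all }p,\quad \Big|\sum_p\lambda_pDP^p(x)\Big|\le C\eta_j\Big\}.$$

Along a path in $A$ we have $\sum_p\dot\lambda_p=0$. Hence the derivative of $\sum_p\lambda_pP^p$ along it is at most $C\eta_j$ times the speed. By Fact A, the values of this function on $A$ lie in a bounded number of intervals of length $C\eta_j$. So $\Sigma$ is covered by $C2^{jd_{n-1}}$ intervals of length $\eta_j$.

*Step 2. The remaining critical values.* Take $j$ so large that $\eta:=\eta_j\le1/3$. Let $z_0\in Q$ be a critical point whose value $t_0=f(z_0)$ satisfies $\operatorname{dist}(t_0,\Sigma)>3\eta$. Then $z_0$ is a strict local maximum. For $s<t_0$, let $U_s$ be the component of $\{f>s\}$ containing $z_0$. We use a mountain pass argument.

*Claim.* We have $f\le t_0$ on $U_{t_0-3\eta}$.

*Proof of the Claim.* The inequality holds on $U_s$ for $s$ close to $t_0$. Let $s_*$ be the infimum of the $s\in[t_0-3\eta,t_0)$ for which it holds. It then holds on $U:=U_{s_*}=\bigcup_{s>s_*}U_s$. Suppose that $s_*>t_0-3\eta$.

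A point $w\in\partial U$ has value $s_*\notin\Sigma$ and is not a local maximum, so it is not critical. Near $w$, the function $f$ therefore increases at a positive rate in some fixed direction. In a small open cylinder $O_w$ around $w$, the level set $\{f=s_*\}$ is a continuous graph, and $\{f>s_*\}$ is the connected region above it. This region meets $U$, so it lies in $U$. It follows that $f<s_*$ on $O_w\setminus\overline U$.

Choose a bounded open set $O\supset\overline U$ whose closure lies in $U\cup\bigcup_wO_w$. Then $f\le t_0$ on $O$, and $\max_{\partial O}f<s_*$. For $s$ slightly smaller than $s_*$ we get $U_s\subset O$, contradicting the definition of $s_*$. ♦

Now write $U=U_{t_0-3\eta}$, and put

$$X=\{f_j\le t_0-2\eta\},\qquad X'=\{f_j\le t_0+\eta\}.$$

Then $\partial U\subset X$ and $z_0\notin X$. By the Claim, $\overline U\subset X'$. The component of $\mathbb R^n\setminus X$ containing $z_0$ is thus a bounded semialgebraic set whose closure lies in $X'$.

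After triangulation, the oriented boundary of this component is an $(n-1)$-cycle in $X$. The cycle bounds in $X'$. It does not bound in $X$, because it winds once around $z_0$. Some bar of $f_j$ in degree $n-1$ therefore has an endpoint in $[t_0-2\eta,t_0+\eta]$.

We have shown that every point of $f(Q\cap\operatorname{Crit}f)$ lies within $3\eta_j$ of $\Sigma$ or of an endpoint of such a bar. By Step 1 and Lemma 5, this set is covered by $C2^{jd_{n-1}}$ intervals of length $2^{-jk}$. Since $d_{n-1}=n(\ell+1)$, part (I) follows.

**Part (II).** Apply Theorem 3 with $m=\ell$ and $\varepsilon=2^{-\nu}$, and put

$$F_\nu(z)=\min_{1\le s\le n}g(z_s)+c_0\varepsilon\sum_{s=1}^nN^{2-s}z_s .$$

The first term is a minimum over $\mathcal N$ of a family with bounded $C^k$ norm, as in Section 3.2. After cutting off the linear term outside a neighbourhood of $Q$, we may therefore apply Lemma 7. Let $f$ be the resulting function.

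On the cell $[0,1/N]^n$, the first term vanishes on the boundary and is at least $\varepsilon/(4C)$ at the centre. The linear term oscillates there by at most $nc_0\varepsilon$. For a small fixed $c_0>0$, the maximum of $F_\nu$ on the cell is thus attained at an interior point $w$.

By periodicity, each point $w+e/N$ with $e\in\mathbb Z^n$ is a local maximum of $F_\nu$, with value

$$F_\nu(w)+c_0\varepsilon N^{1-n}\sum_{s=1}^ne_sN^{n-s}.$$

For large $\nu$, at least $c\nu^{-2n}N^n$ of these points are interior to $K_\nu$. The indices $e$ of any two of them differ by less than $N$ in each coordinate, so the integers $\sum_se_sN^{n-s}$ are distinct.

Hence $f$ has at least $c\nu^{-2n}N^n$ critical values on $Q$ that are separated by $c_0\nu^{-2k-2}\varepsilon N^{1-n}$. Letting $\nu\to\infty$, we obtain

$$\overline{\dim}\,f(Q\cap\operatorname{Crit}f)\ge\frac{n\beta_\ell}{1+(n-1)\beta_\ell}.$$

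For $k\ge3\ell$, Lemma 8 with $x=2$ gives $\ell+1-6\ell/k\le k\beta_\ell\le\ell+1$. This proves (II). Multiplying by $k$ and letting $k\to\infty$ gives the last assertion of the theorem. □

## 4 Application in Optimization

Consider the semi-infinite program

$$(\mathcal P_r)\qquad\min_{x\in C_r}u(x),\qquad C_r=\{x\in\mathbb R^n:\ G(x,q)\le r\ \text{ for all }q\in\mathcal N\}.$$

Here $u$ is continuous, $G$ is of class $C^k$, and $\max_qG(x,q)\to+\infty$ as $|x|\to\infty$.

Nonsmooth Sard theorems are used in [1, 3] to obtain optimality conditions for almost every right-hand side of a semi-infinite program. Theorem 1 addresses a related question: how many pieces does the feasible set have when $r$ is chosen at random?

**Proposition 9 (Mean number of feasible components).**

(i) *If $k>n(\ell+1)$, the number of connected components of $C_r$ is integrable over every bounded interval of values of $r$.*

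(ii) *If $n\ge3$ and $k\le n(\ell+1)-\frac{2n}{n-2}$, there are a constraint $G$ as above and a measurable function $M\ge0$ with $\int_{-1}^0M(r)\,dr=\infty$, such that the following holds for $-1<r<0$. The set $C_r$ has at least $M(r)$ components, and $(\mathcal P_r)$ has at least $M(r)$ local solutions for every continuous objective $u$.*

*Proof.* (i) Put $f=\min_q(-G(\cdot,q))$, so that $C_r=\{f\ge-r\}$. For $r$ in a bounded interval, these compact sets lie in the interior of one cube $Q'$. By Alexander duality, the number of components of $C_r$ equals

$$\dim\widetilde H_{n-1}(\mathbb R^n\setminus C_r)=\dim\widetilde H_{n-1}(Q'\cap\{f<-r\}).$$

Now apply Theorem 1(I) on $Q'$.

(ii) Take the family $\phi$ constructed in Section 3.2 for $i=n-1$. In this case $h=n$ and the blocks are singletons. Put $G=\psi-\phi$, where $\psi(x)$ is smooth, vanishes on $Q$, and tends to $+\infty$ at infinity.

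For large $\nu$, the cube $K_\nu$ contains $M_\nu\ge c\nu^{-2n}2^{\nu\sigma}$ cells of the lattice $\prod_s(\mathbb Z/N_s)$. If $-t_\nu\le r<0$, the centre of each cell is feasible and its entire boundary is infeasible. Each cell therefore contains a nonempty compact, relatively open subset of $C_r$. A minimizer of $u$ on that subset is a local solution of $(\mathcal P_r)$.

Let $M(r)$ be the largest $M_\nu$ with $t_\nu\ge-r$, or $0$ if there is none. Since $\sigma>1$, we have $t_\nu M_\nu\to\infty$, so $M$ is not integrable. □
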